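# Compressive Sensing with Orthonormal Measurements: A Short Proof without Golfing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Zhang and Liang proposed to sample orthonormal measurements in proportion to their π-coherence. Their main theorem asserts that an oversampling factor of order $\log s\log n$ suffices for $\ell_1$ minimization to recover an $s$-sparse signal in $\mathbb{C}^n$ with random signs. Its proof uses a golfing scheme, a weighted infinity norm and five probabilistic lemmas. We give a short proof with no iteration. The π-coherence is the spectral norm of a block-diagonal matrix, so one application of the matrix Bernstein inequality controls the coordinates on and off the support together. An elementary inequality for random subsets then supplies the stated success probability. The argument proves the theorem in full, with $\log^2 s$ in place of $\log s\log n$.

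**Index Terms**

Compressive Sensing, Coherence, Dual certificate, Intrinsic dimension.

## I. INTRODUCTION

Compressive sensing (CS) saves measurements by exploiting sparsity, and the saving depends on which measurements are taken. Let $\Psi,\Phi\in\mathbb{C}^{n\times n}$ be unitary, and let $x_0$ be a signal for which $\theta_0=\Psi x_0$ has $s$ nonzero entries. One observes the entries of $\Phi x_0$ indexed by a random set $\Omega$ and solves

$$(\mathbf{P})\qquad \min_{x\in\mathbb{C}^n}\|\Psi x\|_1\quad\text{s.t.}\quad \Phi_\Omega x=\Phi_\Omega x_0 .$$

Zhou, Zhang and Liang [1] attach to measurement $j$ a number $\pi_j$, its π-coherence, and take this measurement with probability

$$p_j\ge\min\{C_0\pi_j\log s\log n,\,1\},\qquad p_j\ge s^{-20},\tag{1}$$

where $C_0$ is a universal constant. Their main result [1, Theorem 1] states that, under random signs, $(\mathbf{P})$ recovers $x_0$ with probability at least $1-s^{-\sqrt{C_0}}$. Such guarantees are usually proved in one of two ways.

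(a) The **golfing scheme** [2], [3] splits the sample into batches and improves an approximate dual certificate with each batch. Several norms must be controlled along the iteration. This is the method of [1].

(b) The **least-squares certificate** [4]–[8] is given by a formula. One bounds the Gram matrix on the support, bounds its correlation with each remaining column, and applies Hoeffding's inequality to the signs. For coherent bases, the two union bounds over the columns lead to a factor $\log^2 n$, which is more than eq. (1) allows.

We show that method (b) can be made to prove the theorem of [1] at full strength.

### A. Main Contributions

The proof rests on three observations.

First, $\pi_j$ is the spectral norm of a block-diagonal matrix $M_j$. The two sampling estimates in (b) therefore merge into one estimate for a random sum of the $M_j$.

Second, the condition $p_j\ge s^{-20}$, which plays only a technical role in [1], bounds the total variance of this sum by a power of $s$. The dimension $n$ then drops out of every estimate.

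Third, a certificate does not have to use every sampled measurement. Choosing the best subsample turns a bound in expectation into the required bound in probability.

### B. Related Work

We know of no proof of the theorem of [1] other than the argument given there. The closest result is by Adcock, Boyer and Brugiapaglia [9, Theorem 3.3]. It concerns random signs and support-adapted sampling, with a coherence at least as large as $\pi_j$ and a factor $\log^2(6n/\varepsilon)$ for failure probability $\varepsilon$. Ruetz [10] adapts the sampling to a distribution of supports. Plan, Scott and Yilmaz [11] study Bernoulli sampling for signals in a union of subspaces.

Several ingredients below are known. Lemma 1 is the recovery criterion of Fuchs [4] and Tropp [5], combined with random signs as in [6]–[8]. We change only the way its union bound is summed. Matrix Bernstein inequalities with intrinsic dimension are due to Hsu, Kakade and Zhang [12] and Minsker [13]; see also [14, Chapter 7]. Lemma 3 is a relative of the exponential steepness inequalities of percolation theory [15, Section 2.5]. Its use with a minimum over subsets follows the pattern of Maurey's infimal convolution method [16].

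### C. Organization and Notations

Section II sets up the model and the matrices $M_j$. Section III states the theorem and compares the proofs, and Section IV concludes. Appendices A and B contain the proof. Appendix C records the two standard inequalities that it uses.

We write $\|\cdot\|_p$ for the $\ell_p$ norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\oplus$ forms a block-diagonal matrix, whose blocks may be rectangular. The subscript $\Omega$ selects rows. Logarithms are natural.

## II. SIGNAL MODEL AND π-COHERENCE

The support $S$ of $\theta_0$ is fixed, with $|S|=s\ge1$. The magnitudes of the nonzero entries are arbitrary.

**Assumption 1.** *The vector $\sigma=\operatorname{sgn}(\theta_0)_S$ is uniform on $\{-1,1\}^S$ and independent of $\Omega$.*

Let $\psi_i^*$ and $\phi_j^*$ be the rows of $\Psi$ and $\Phi$. Let $P_\Pi$ and $P_{\Pi^\perp}$ be the orthogonal projections onto $\Pi=\operatorname{span}\{\psi_i:i\in S\}$ and its complement.

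**Definition 1** (π-coherence [1])**.**
$$\pi_j:=\max\{\|P_\Pi\phi_j\|_2^2,\ \|P_\Pi\phi_j\|_2\,\|\Psi P_{\Pi^\perp}\phi_j\|_\infty\}.$$

We work with the unitary matrix $U=\Phi\Psi^*$. In the variable $\theta=\Psi x$, problem $(\mathbf{P})$ minimizes $\|\theta\|_1$ subject to $U_\Omega\theta=U_\Omega\theta_0$. Put $u_j=(\overline{U_{ji}})_{i\in S}\in\mathbb{C}^s$. Orthonormality of the columns of $U$ gives

$$\sum_j u_ju_j^*=I,\qquad \sum_j\|u_j\|_2^2=s,\qquad \sum_j U_{ji}u_j=0\quad(i\notin S).\tag{2}$$

Define a matrix with one $s\times s$ block and $n-s$ blocks of size $s\times1$ by

$$M_j:=u_ju_j^*\ \oplus\ \bigoplus_{i\notin S}U_{ji}u_j .$$

Its spectral norm is the largest norm of a block, and row $j$ of $U$ is a unit vector. Hence

$$\|M_j\|=\max\Big\{\|u_j\|_2^2,\ \|u_j\|_2\max_{i\notin S}|U_{ji}|\Big\}=\pi_j,\qquad \|M_j\|_F=\|u_j\|_2 .\tag{3}$$

## III. MAIN RESULTS

### A. Sampling Scheme and Performance Guarantee

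Each index $j$ enters $\Omega$ independently, with probability $p_j$.

**Theorem 1.** *Let $\Psi,\Phi$ be any unitary matrices and let $C_0\ge10^{10}$. Suppose that Assumption 1 holds and that, for every $j$,*

$$p_j\ge\min\{C_0\pi_j\log^2s,\,1\},\qquad p_j\ge s^{-20}.\tag{4}$$

*Then $(\mathbf{P})$ has $x_0$ as its only minimizer with probability at least*

$$1-s^{-C_0^{2/3}/33}\ \ge\ 1-s^{-\sqrt{C_0}} .$$

*Proof.* See Appendix A. ∎

Since $s\le n$, eq. (1) implies eq. (4). Theorem 1 therefore contains [1, Theorem 1], including its success probability. The universal constant is unspecified in [1], and we have not tried to optimize ours. With the smallest probabilities allowed by eq. (4), the expected number of measurements is at most $C_0\log^2s\sum_j\pi_j+ns^{-20}$.

### B. Comparison with the Golfing Proof

The argument in [1] needs a duality lemma for approximate certificates, $11\log s+2$ batches, a weighted norm, and the scalar, vector and matrix Bernstein inequalities. The proof below solves one linear system and uses the matrix Bernstein and Hoeffding inequalities once each.

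Our only other ingredient, Lemma 3, serves to reach the stated exponent. The golfing argument ends with the weaker probability $1-s^{-\sqrt{C_0}/4}$. With oversampling factor $K$, Bernstein's tail bound for a small deviation $t$ decays like $e^{-cKt^2}$. Lemma 3 gives $e^{-Kt/4}$ for the best subsample.

We also avoid a step of [1] that is incorrect as stated. Lemma 6 of that paper claims that $\max_j|\sigma^Tu_j|/\|u_j\|_2\le\frac14\sqrt{C_0}\log s$ with high probability.

**Example 1.** Let $n=2^s$. Let $U$ be the Walsh–Hadamard matrix with entries $n^{-1/2}\prod_{k\in A}\epsilon_k$, whose rows are indexed by $\epsilon\in\{-1,1\}^s$ and whose columns are indexed by $A\subseteq\{1,\dots,s\}$. Let $S$ consist of the singletons. For every $\sigma$, the row $\epsilon=\sigma$ gives $|\sigma^Tu_\epsilon|/\|u_\epsilon\|_2=\sqrt s$. For large $s$, the claimed bound thus fails for every sign pattern.

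## IV. CONCLUSION

Reading π-coherence as a spectral norm reduces the recovery theorem of [1] to the study of one random matrix. The lower bound on the sampling probabilities makes the intrinsic dimension of that matrix polynomial in $s$. This removes the need for golfing, and it removes $n$ from the oversampling factor.

## APPENDIX A
## PROOF OF THEOREM 1

The claim is vacuous for $s=1$, so assume $s\ge2$. For weights $w\in\mathbb{R}^n$, put

$$M(w):=\sum_{j=1}^n(w_j-1)M_j .$$

We first show that it suffices to find weights on $\Omega$ that make this matrix small.

**Lemma 1.** *Fix $\Omega$ and $0<t\le1/2$. Suppose that some $w\in[0,2s^{20}]^n$ vanishes outside $\Omega$ and satisfies $\|M(w)\|\le t$. Then, with probability at least $1-s^{50}e^{-1/(32t^2)}$ over $\sigma$, the only minimizer of $(\mathbf{P})$ is $x_0$.*

*Proof.* By eq. (2), the blocks of $M(w)$ are $G-I$ and $b_i$ for $i\notin S$, where

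$$G=\sum_jw_ju_ju_j^*,\qquad b_i=\sum_jw_jU_{ji}u_j .$$

Thus $G$ is invertible, $\|G^{-1}\|\le2$ and $\|b_i\|_2\le t$. The $b_i$ are columns of $[w_1u_1,\dots,w_nu_n]\,U$, whose squared Frobenius norm is $\sum_jw_j^2\|u_j\|_2^2\le4s^{41}$. So the vectors $z_i=G^{-1}b_i$ satisfy

$$\|z_i\|_2\le2t,\qquad\sum_{i\notin S}\|z_i\|_2^2\le16s^{41}.$$

For $0<x\le4t^2$ we have $e^{-1/(4x)}=e^{-1/(8x)}e^{-1/(8x)}\le8x\,e^{-1/(32t^2)}$. Hoeffding's inequality (Theorem 2), summed over the nonzero $z_i$, therefore gives

$$\mathbb{P}\big(|\sigma^Tz_i|\ge1\text{ for some }i\notin S\big)\le32\,e^{-1/(32t^2)}\sum_{i\notin S}\|z_i\|_2^2\le s^{50}e^{-1/(32t^2)} .$$

Suppose now that $|\sigma^Tz_i|<1$ for all $i\notin S$, and let $h\ne0$ satisfy $U_\Omega h=0$. Since $w$ vanishes outside $\Omega$,

$$0=\sum_jw_j(Uh)_j\,u_j=Gh_S+\sum_{i\notin S}h_ib_i .$$

Hence $h_S=-\sum_{i\notin S}h_iz_i$. In particular $h_i\neq0$ for some $i\notin S$, and

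$$\|\theta_0+h\|_1-\|\theta_0\|_1\ \ge\ \operatorname{Re}(\sigma^Th_S)+\sum_{i\notin S}|h_i|\ \ge\ \sum_{i\notin S}|h_i|\big(1-|\sigma^Tz_i|\big)\ >\ 0 .\qquad∎$$

To construct the weights, set $K=C_0\log^2s$ and $J=\{j:p_j<1\}$. Indices outside $J$ are always sampled, and eq. (4) gives

$$\|u_j\|_2^2\le\pi_j\le p_j/K\qquad(j\in J).\tag{5}$$

For $T\subseteq J$, define

$$w_j(T):=\begin{cases}2/p_j,&j\in T,\\0,&j\in J\setminus T,\\1,&j\notin J,\end{cases}\qquad\qquad\Delta(T):=\|M(w(T))\| .$$

These weights lie in $[0,2s^{20}]$, and they vanish outside $\Omega$ whenever $T\subseteq\Omega\cap J$.

Let $B$ be an auxiliary random subset of $J$ that contains each $j$ independently with probability $p_j/2$. The next two lemmas bound $\Delta$ on this half-rate sample and transfer the bound to $\Omega$.

**Lemma 2.** *For $0<\lambda\le K/2$,*
$$\mathbb{E}\,\Delta(B)\le\frac{2\lambda}{K}+\frac{\log(2+2Ks^{21})}{\lambda}.$$

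**Lemma 3.** *Let $g$ be a real function on the subsets of $J$ such that $0\le g(A)-g(A\cup\{j\})\le1$ for all $A\subseteq J$ and $j\in J$. Then*
$$\mathbb{E}\,e^{g(\Omega\cap J)}\le e^{\mathbb{E}\,g(B)} .$$

Both lemmas are proved in Appendix B. We now complete the proof of the theorem. Put

$$\alpha=C_0^{1/3}\ge2000,\qquad t=\frac1{\alpha\sqrt{\log s}}\le\frac12 .$$

Using $K\le\alpha^3s$ and $s\ge2$, we have

$$\log(2+2Ks^{21})\le\log(\alpha^3s^{24})\le(24+5\log\alpha)\log s\le\frac{\alpha\log s}{32}=\frac{Kt^2}{32}.$$

Lemma 2 with $\lambda=Kt/8$ thus gives $\mathbb{E}\,\Delta(B)\le t/2$.

Next, define

$$g(A):=\frac K2\,\min_{T\subseteq A}\Delta(T).$$

Enlarging $A$ cannot increase $g$. Removing an index $j$ from $T$ changes $\Delta(T)$ by at most $2\pi_j/p_j\le2/K$, by eqs. (3) and (5). Hence $g$ satisfies the hypothesis of Lemma 3. Also $\mathbb{E}\,g(B)\le\frac K2\,\mathbb{E}\,\Delta(B)\le Kt/4$. Markov's inequality and Lemma 3 give

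$$\mathbb{P}\Big(\min_{T\subseteq\Omega\cap J}\Delta(T)>t\Big)\le e^{-Kt/2}\,\mathbb{E}\,e^{g(\Omega\cap J)}\le e^{-Kt/4}.$$

Outside this event, condition on $\Omega$ and apply Lemma 1 to $w(T)$ for a minimizing $T$, chosen without reference to $\sigma$. Since $Kt=\alpha^2(\log s)^{3/2}$ and $t^{-2}=\alpha^2\log s$, the total failure probability is at most

$$e^{-Kt/4}+s^{50}e^{-1/(32t^2)}\le(1+s^{50})\,s^{-\alpha^2/32}\le s^{-\alpha^2/33}.$$

Finally, $\alpha^2/33\ge\alpha^{3/2}=\sqrt{C_0}$ because $\alpha\ge33^2$. ∎

## APPENDIX B
## PROOF OF TECHNICAL LEMMAS

*Proof of Lemma 2.* We have $M(w(B))=\sum_{j\in J}X_j$, where $X_j=\xi_jM_j$ and $\xi_j=w_j(B)-1$. The $\xi_j$ are independent with mean zero, and both $|\xi_j|$ and $\mathbb{E}\,\xi_j^2$ are at most $2/p_j$. By eqs. (2)–(5),

$$\|X_j\|\le\frac2K,\qquad\sum_{j\in J}\mathbb{E}\|X_j\|_F^2\le\sum_{j\in J}\frac{2\|u_j\|_2^2}{p_j}\le2s^{21}.$$

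The matrices $\sum_j\mathbb{E}X_jX_j^*$ and $\sum_j\mathbb{E}X_j^*X_j$ are block diagonal and positive semidefinite. In each of them, the first block and the trace of the block indexed by $i\notin S$ are bounded, respectively, by

$$\sum_{j\in J}\frac{2\|u_j\|_2^2}{p_j}\,u_ju_j^*\preceq\frac2K\,I\qquad\text{and}\qquad\sum_{j\in J}\frac{2\|u_j\|_2^2}{p_j}\,|U_{ji}|^2\le\frac2K .$$

Both matrices thus have norm at most $2/K$. Apply Theorem 3 with $L=v=2/K$ and $D=2s^{21}$. ∎

*Proof of Lemma 3.* We use induction on $|J|$, the case $J=\emptyset$ being trivial. Fix $j\in J$. For $A\subseteq J\setminus\{j\}$, put $d=g(A)-g(A\cup\{j\})\in[0,1]$ and

$$\bar g(A):=\Big(1-\frac{p_j}2\Big)g(A)+\frac{p_j}2\,g(A\cup\{j\})=g(A)-\frac{p_jd}2 .$$

Since $1-e^{-d}\ge d/2$,

$$(1-p_j)e^{g(A)}+p_je^{g(A\cup\{j\})}=e^{g(A)}\big(1-p_j(1-e^{-d})\big)\le e^{\bar g(A)} .$$

The function $\bar g$ satisfies the hypothesis on $J\setminus\{j\}$, because it is a convex combination of two functions that do. By induction,

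$$\mathbb{E}\,e^{g(\Omega\cap J)}\le\mathbb{E}\,e^{\bar g((\Omega\cap J)\setminus\{j\})}\le e^{\mathbb{E}\,\bar g(B\setminus\{j\})}=e^{\mathbb{E}\,g(B)} .\qquad∎$$

## APPENDIX C
## HOEFFDING AND BERNSTEIN INEQUALITIES

**Theorem 2** (Hoeffding's inequality [17], applied to real and imaginary parts)**.** *If $\sigma$ is uniform on $\{-1,1\}^s$ and $z\in\mathbb{C}^s$ is nonzero, then*
$$\mathbb{P}(|\sigma^Tz|\ge1)\le4\exp\big(-1/(4\|z\|_2^2)\big).$$

**Theorem 3** (Matrix Bernstein inequality with intrinsic dimension [13], [14, Section 7.3])**.** *Let $Z=\sum_jX_j$ be a finite sum of independent, mean-zero complex random matrices. Suppose that $L,v,D>0$ satisfy*

$$\|X_j\|\le L,\qquad\max\Big\{\Big\|\sum_j\mathbb{E}X_jX_j^*\Big\|,\Big\|\sum_j\mathbb{E}X_j^*X_j\Big\|\Big\}\le v,\qquad\sum_j\mathbb{E}\|X_j\|_F^2\le D .$$

*Then $\mathbb{E}\|Z\|\le\lambda v+\lambda^{-1}\log(2+2D/v)$ for $0<\lambda\le1/L$.*

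To confirm these constants, we recall Minsker's derivation [13, Corollary 3.2]. Let $Y=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$ and $V=\mathbb{E}Y^2$, so that $\|V\|\le v$ and $\operatorname{tr}V\le2D$. The matrix $Y$ is a sum of independent, mean-zero Hermitian matrices of norm at most $L$. For any such sum, the estimate underlying the ordinary matrix Bernstein inequality gives

$$\mathbb{E}\operatorname{tr}e^{\lambda Y}\le\operatorname{tr}e^{\lambda^2V}\qquad(0<\lambda\le1/L);$$

see [13, eq. (3.4)] or [14, Lemmas 3.5.1 and 6.6.2]. The nonzero eigenvalues of $Y$ come in pairs $\pm\mu$, and convexity gives $e^{\lambda^2x}-1\le(x/v)e^{\lambda^2v}$ on $[0,v]$. With Jensen's inequality, these facts yield

$$e^{\lambda\mathbb{E}\|Z\|}-2\le\mathbb{E}\operatorname{tr}(e^{\lambda Y}-I)\le\operatorname{tr}(e^{\lambda^2V}-I)\le\frac{2D}v\,e^{\lambda^2v}.$$

Hence $e^{\lambda\mathbb{E}\|Z\|}\le(2+2D/v)e^{\lambda^2v}$, which is the stated bound.
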